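# Robustness and the Logarithmic Scoring Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies max-min scoring rule design on large outcome spaces, when a principal knows how good an agent's signal is but not what it is about. The outcome has $d$ possible values and the agent's prior is unknown. The signal concerns an unknown feature of the outcome, and the joint law of signal and feature lies in a given set. For every such set whose least mutual information $I$ is positive, we prove that the best worst-case incentive per unit of budget is $(1+o(1))I/\ln d$. The log scoring rule attains this value, and a clipped version attains it with bounded payments.

We also find the second-order term. For a fixed joint law, paying one unit per nat takes a budget of $\ln d+O(1)$ ex ante and $\ln d+\ln\ln d+O(1)$ ex post. The log rule is asymptotically the only symmetric rule that is optimal for all joint laws. Finally, when the feature is known to lie in a class of events, Littlestone dimension replaces $\ln d$ up to constant factors.

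## 1 Introduction

Every proper scoring rule elicits honest predictions, but different rules pay very differently for the effort of becoming informed. Which rule should a principal use when she knows little about the agent? Chen and Yu [8] pose this as a max-min problem: given a budget and a collection of information structures, maximize the smallest gain from acquiring the signal. Their optimal rules are $v$-shaped or piecewise linear and are tailored to the collection. Yet in their simulations with a binary state and weak signals, the computed rules come close to the log rule. This raises the question of which kind of partial knowledge makes the log rule optimal.

We show that it is enough not to know *what the signal is about*. Consider a forecaster who reports a distribution over the joint results of many elections. The principal may know that effort buys him a poll of a certain accuracy, without knowing which event the poll bears on or what he believed beforehand. Similarly, a forecaster of a numerical quantity may be able to learn, with known accuracy, whether it will exceed his own prior median, which the principal does not know.

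More formally, the outcome $W$ takes $d$ values, and the signal $S$ is informative about the answer $A=f(W)$ to an unknown question $f$. The principal knows a set $\mathcal Q$ containing the law of $(A,S)$. Any collection of information structures from [8] can serve as $\mathcal Q$. With the budget normalized to one, we prove four results.

1. **The log rule is asymptotically optimal for every $\mathcal Q$.** If $I^*=\inf_{\mathcal Q}I(A;S)>0$, the max-min value is $(1+o(1))I^*/\ln d$ (Theorem 3.1). Signals may be strong, asymmetric and many-valued, and the rule does not depend on $\mathcal Q$. The same holds when outcomes are ordered and questions are known to be monotone.
2. **Bounded payments cost an additive $\ln\ln d$.** For a single law, the value is $I/(\ln d+O(1))$ under an ex-ante budget and $I/(\ln d+\ln\ln d+O(1))$ under an ex-post budget (Theorem 3.4). The bounds are nonasymptotic.
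3. **The log rule is the only such rule.** If a sequence of symmetric rules is asymptotically optimal for every law, its expected scores approach those of the log rule uniformly (Theorem 3.6).
4. **Knowledge about the question is measured by Littlestone dimension.** If the signal is $\rho$-correlated with a roughly balanced event from a known class of dimension $L$, the value is $\Theta(\rho^2/L)$ (Theorem 3.7).

Our limit is that of many outcomes. We make no claim about the two-outcome limit simulated in [8].

**Organization and contribution of technical results.** Section 2 gives the model and the guarantees of the log rule, which are easy. The work lies in bounding all other rules. In Section 3.1 we let an observer receive admissible signals one after another. Each signal uses up part of the budget, and the process continues until almost all entropy is gone. Section 3.2 adds two corrections to entropy. One pays for all rounding errors. The other shows that the process can be sustained by injecting a little fresh probability mass, which yields the $\ln\ln d$ term. Sections 3.3 and 3.4 treat uniqueness and restricted questions.

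**Related work.** Li, Hartline, Shan and Wu [17] introduce the objective. They also show that the quadratic rule is a constant-factor prior-independent approximation for a one-dimensional mean. Chen and Yu [8] introduce the max-min problem over a general collection. For $d$ outcomes, they solve the case of one information structure and give a linear program for finitely many. Related objectives appear in [20, 21]. Carroll derives linear contracts from robustness [5] and studies robust information acquisition under a different objective [6].

The usual justifications of the log rule are axiomatic. Bernardo [3] uses locality. Jiao, Courtade, Venkat and Weissman [15] require the value of information to obey a data processing inequality under sufficient statistics. Our collections have a similar invariance, but we impose no axiom on the rule: the log rule competes with every bounded proper rule.

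The closest quantitative precedent we know is A. Neyman's theorem [19] that the entropy bound on the $\ell_1$ variation of a belief martingale is tight up to a constant factor. The lower bound for prediction with expert advice [7] gives a sharp constant in a related problem, corresponding to very weak binary signals. We obtain the sharp constant and the second-order term for every signal law.

Our observer adapts posterior matching and noisy bisection [4, 13, 14, 23], with a random rotation as in [16]. Mixing in the uniform distribution comes from the fixed-share algorithm [12]. Theorem 3.7 rests on the sequential Rademacher bound of Alon et al. [1]. It also uses a tree argument in the style of [2] and the Burkholder–Pisier construction of convex functions from martingale inequalities [9, 22].

## 2 Model and Preliminaries

Let $\Delta$ be the simplex of beliefs on $[d]$, and let $u$ be the uniform belief. Write $\operatorname{Ent}(x)=-\sum_\omega x_\omega\ln x_\omega$, and write $h(t)$ for the entropy of $(t,1-t)$.

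### 2.1 Max-min Design of Scoring Rules

A scoring rule pays $PS(\omega,x)$ when the report is $x\in\Delta$ and the outcome is $\omega$. It is *proper* if
$$H(x):=\sum_\omega x_\omega PS(\omega,x)=\max_{x'\in\Delta}\sum_\omega x_\omega PS(\omega,x').$$
The function $H$ is then convex, and we refer to the rule by $H$. Conversely, a convex $H$ with subgradients $g(x)$ gives the proper rule $H(x)+g_\omega(x)-g(x)\cdot x$ (Savage's representation, see [10]).

**Definition 2.1** (following [8]). A proper rule is *ex-ante bounded* if $0\le H\le1$, and *ex-post bounded* if $0\le PS\le1$.

Ex-post bounded rules are ex-ante bounded. An ex-ante bounded rule may pay $-\infty$ on an outcome reported to be impossible. A budget of $B$ multiplies all values below by $B$.

An *information structure* $P=(\pi,\sigma)$ consists of a prior $\pi\in\Delta$ and an experiment $\sigma(s\mid\omega)$ with finitely many signals. If $X$ is its random posterior, the *information gain* is
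$$\mathfrak J_P(H)=\mathbb E H(X)-H(\pi).$$
For a collection $\mathcal P$, let $\operatorname{Obj}_{\mathcal P}(H)=\inf_{P\in\mathcal P}\mathfrak J_P(H)$. Let $\operatorname{OPT}_{\rm ante}(\mathcal P)$ and $\operatorname{OPT}_{\rm post}(\mathcal P)$ be its suprema over the two classes of bounded rules.

### 2.2 Signals about an Unknown Question

A *profile* $Q$ is a joint law of an answer $A\in[k]$ and a finite-valued signal $S$. Write $p_a>0$ and $q(s)>0$ for its marginals, $\tau(s\mid a)$ for the conditional law of $S$, and $I=I(Q)$ for its mutual information. Put
$$\delta=\min_a p_a,\qquad r_a(s)=\tau(s\mid a)/q(s).$$

**Definition 2.2.** The collection $\mathcal P_d(Q)$ consists of all $(\pi,\sigma)$ for which some *question* $f:[d]\to[k]$ satisfies
$$\pi(f^{-1}(a))=p_a\ \text{ for all }a,\qquad \sigma(s\mid\omega)=\tau(s\mid f(\omega)).$$
The subcollection $\mathcal P^\uparrow_d(Q)$ requires $f$ to be nondecreasing. For a set $\mathcal Q$ of profiles, possibly with different alphabets, $\mathcal P_d(\mathcal Q)$ and $\mathcal P_d^\uparrow(\mathcal Q)$ denote the unions over $Q\in\mathcal Q$.

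**Example 2.3.** Let $\mathcal Q$ be the $\rho$-correlated collection of [8]. Then the agent can buy a $\rho$-correlated signal about some event whose prior probability lies in a given interval. If $Q$ is a fair bit observed through noise, $\mathcal P_d^\uparrow(Q)$ describes noisy comparisons with the prior median. One may also let $\mathcal Q$ contain all profiles at total variation distance at least $\epsilon$ from the product of their marginals.

For a structure in $\mathcal P_d(Q)$, the posterior is $X_\omega=\pi_\omega r_{f(\omega)}(S)$ with $S\sim q$. Since $S$ depends on $W$ only through $f(W)$,
$$\operatorname{Ent}(\pi)-\mathbb E\operatorname{Ent}(X)=I(W;S)=I(Q).\tag{1}$$

### 2.3 The Log Rule and Its Clipped Version

The *log rule* pays $1+\ln x_\omega/\ln d$. Its convex function is $H_{\log}(x)=1-\operatorname{Ent}(x)/\ln d$, so it is ex-ante bounded. For $0<\kappa<1$, the *clipped log rule* is
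$$PS_\kappa(\omega,x)=1+\frac{\ln\max\{x_\omega,\kappa\}+\mathbf 1[x_\omega>\kappa]-\sum_{\omega':\,x_{\omega'}>\kappa}x_{\omega'}}{\ln(e/\kappa)}.$$

**Lemma 2.4.** The clipped log rule is proper and ex-post bounded. On every structure in $\mathcal P_d(Q)$, the log rule has gain $I/\ln d$, and the clipped log rule has gain at least $(I-d\kappa/e)/\ln(e/\kappa)$.

## 3 Main Results

We prove the first theorem here from two lemmas. All remaining proofs are in the appendix.

### 3.1 Optimality for Every Set of Profiles

**Theorem 3.1.** Let $\mathcal Q$ be a nonempty set of profiles with $I^*=\inf_{Q\in\mathcal Q}I(Q)>0$. Let $\mathcal P_d$ be either $\mathcal P_d(\mathcal Q)$ or $\mathcal P_d^\uparrow(\mathcal Q)$. Then
$$\lim_{d\to\infty}\ln d\cdot\operatorname{OPT}_{\rm ante}(\mathcal P_d)=\lim_{d\to\infty}\ln d\cdot\operatorname{OPT}_{\rm post}(\mathcal P_d)=I^*.$$
The log rule attains the first limit. The clipped log rule with $\kappa=1/(d\ln d)$ attains both.

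We would like to give an observer one admissible signal after another. The obstacle is that his current belief need not admit any question whose answer has law $p$. We remove this obstacle by deleting heavy outcomes and then perturbing the belief at random.

For $x\in\mathbb R^d_{\ge0}$, write $|x|=\sum_\omega x_\omega$. **Every function $F$ on $\Delta$ is extended homogeneously**, by $F(x)=|x|F(x/|x|)$ and $F(0)=0$.

Fix $\theta\in(0,1)$. A nonzero vector $x$ is *light* if $\max_\omega x_\omega\le\theta|x|$. A *deletion* sets to zero one coordinate with $x_\omega>\theta|x|$. Repeated deletions, in any fixed order, end at a vector $\bar x$ that is light or zero.

**Lemma 3.2** (rounding). Let $Q$ have $I>0$, let $\theta\le\delta/4$, and let $x\in\Delta$ be light. There is a finitely supported random pair $(y,f)$, consisting of a belief and a question, such that:

- (a) $y(f^{-1}(a))=p_a$ for all $a$, $\ \mathbb Ey=x$, and $x/2\le y\le2x$;
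- (b) $\mathbb E\operatorname{Ent}(y)\ge\operatorname{Ent}(x)-(2/\delta)\|x\|_2^2$;
- (c) whichever one of the following we choose holds: $f$ is always nondecreasing, or $\Pr[f(\omega)=a]=p_a$ for all $a$ whenever $x_\omega>0$.

Given this pair, draw $S\sim q$ independently and let $Y_\omega=y_\omega r_{f(\omega)}(S)$. Conditional on $(y,f)$, this is the posterior of a structure in $\mathcal P_d(Q)$. Suppose $H$ gives gain at least $c$ on these structures, and put $G=1-H$ on $\Delta$. Concavity of $G$, equation (1) and part (b) give
$$\mathbb EG(Y)\le G(x)-c,\qquad \mathbb E\operatorname{Ent}(Y)\ge\operatorname{Ent}(x)-I-\frac2\delta\|x\|_2^2.\tag{2}$$
The next lemma iterates such one-step bounds.

**Lemma 3.3** (comparison). Let $H$ be ex-ante bounded, and let $G=1-H$ on $\Delta$. Let $U$ be a bounded function on $\Delta$ whose extension never decreases under a deletion. Let $\alpha>0$ and $\beta\ge0$. Suppose that for each light $x\in\Delta$ there is a finitely supported random vector $Z\ge0$ with
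$$\mathbb EG(Z)\le G(x)-\alpha,\qquad \mathbb EU(Z)\ge U(x)-\beta.$$
Then $\alpha U(x)\le\beta G(x)$ for all $x\in\Delta$.

*Proof of Theorem 3.1.* The lower bounds follow from Lemma 2.4. For the upper bound, fix $Q\in\mathcal Q$ and $\theta\le\delta/4$. Let $H$ be ex-ante bounded with $c=\operatorname{Obj}_{\mathcal P_d}(H)>0$. Put $U=\operatorname{Ent}-\ln(e/\theta)$ on $\Delta$.

Suppose a deletion removes mass $t>\theta$ from $x\in\Delta$ and leaves $x'$. By the chain rule for entropy,
$$\operatorname{Ent}(x)-\operatorname{Ent}(x')=h(t)\le t\ln(e/t)\le t\ln(e/\theta).\tag{3}$$
Since $|x'|=1-t$, this gives $U(x')\ge U(x)$.

Now use Lemma 3.2 with nondecreasing questions. A light belief has $\|x\|_2^2\le\theta$. By (2), Lemma 3.3 therefore applies with $Z=Y$, $\alpha=c$ and $\beta=I(Q)+2\theta/\delta$. At $x=u$ it gives
$$c\,\bigl(\ln d-\ln(e/\theta)\bigr)\le I(Q)+2\theta/\delta.$$
Hence $\limsup_d\ln d\cdot\operatorname{OPT}_{\rm ante}(\mathcal P_d)\le I(Q)+2\theta/\delta$. Let $\theta\to0$ and take the infimum over $Q$. Finally, $\operatorname{OPT}_{\rm post}\le\operatorname{OPT}_{\rm ante}$. ∎

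### 3.2 Ex-ante and Ex-post Budgets

The two budgets agree to first order and separate at the next.

**Theorem 3.4.** There is an absolute constant $C$ with the following property. Let $Q$ be a profile with $I>0$, and put $\Lambda=1+\ln(1/\delta)+|\ln I|$. If $\ln d\ge2C\Lambda$, then
$$\frac I{\ln d}\le\operatorname{OPT}_{\rm ante}(\mathcal P_d(Q))\le\frac I{\ln d-C\Lambda}$$
and
$$\frac I{\ln d+\ln\ln d+C\Lambda}\le\operatorname{OPT}_{\rm post}(\mathcal P_d(Q))\le\frac I{\ln d+\ln\ln d-C\Lambda}.$$
The log rule and a clipped log rule achieve the respective lower bounds.

In particular, first-order optimality persists when the profile varies with $d$, provided $\delta$ and $I$ are at least $d^{-o(1)}$.

The idea behind the ex-post bound is as follows. With bounded payments, adding mass $\epsilon$ to a belief raises $G$ by at most $\epsilon$, while each signal lowers it by $c$. Mass $\epsilon$ spread over nearly empty outcomes adds about $\epsilon\ln(d/\epsilon)$ entropy. If this equals $I$, the observer never runs out of things to learn, which forces $c\le\epsilon$. Solving for $\epsilon$ gives about $I/(\ln d+\ln\ln d)$. The proof must also ensure that most outcomes stay nearly empty.

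**Remark 3.5** (prediction markets). A market scoring rule [11] pays $PS(\omega,x')-PS(\omega,x)$ for moving the price from $x$ to $x'$. Suppose it starts at a price $x_0$ with finite scores and has worst-case loss at most one. Then $PS(\omega,x)-PS(\omega,x_0)$ is an ex-ante bounded rule. A trader whose prior is the current price earns exactly its information gain. So, for fixed $Q$, Hanson's logarithmic market maker maximizes the guaranteed profit of such a trader among all market scoring rules with the same loss bound, up to a factor $1+O(1/\ln d)$.

### 3.3 Uniqueness

**Theorem 3.6.** For each $d$, let $H_d$ be an ex-ante bounded rule on $[d]$. Suppose that for every profile $Q$,
$$\liminf_{d\to\infty}\ \ln d\cdot\operatorname{Obj}_{\mathcal P_d(Q)}(H_d)\ge I(Q).$$
Let $\Pi$ be a uniformly random permutation of the outcomes. Then
$$\sup_{x\in\Delta}\mathbb E\,\bigl|H_d(\Pi x)-H_{\log}(x)\bigr|\to0.$$
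In particular, if each $H_d$ is symmetric, then $\sup_x|H_d(x)-H_{\log}(x)|\to0$.

The upper bound on $H_d(x)$ comes from the learning that remains possible after $x$. The lower bound comes from the learning needed to reach $x$ from a nearly uniform belief.

### 3.4 Restricted Classes of Questions

Now suppose the principal knows that the question lies in a class $\mathcal F$ of functions $[d]\to\{0,1\}$. For $\rho\in(0,1]$, let $\mathcal P(\mathcal F,\rho)$ consist of all $(\pi,\sigma)$ such that, for some $f\in\mathcal F$,
$$p:=\pi(f^{-1}(1))\in[1/4,3/4],\qquad \sigma(1\mid\omega)=1-\sigma(0\mid\omega)=\rho f(\omega)+(1-\rho)p.$$
Let $L$ be the largest depth of a complete binary decision tree, with questions from $\mathcal F$, in which every leaf is reached by some outcome. This is the Littlestone dimension of the outcomes, viewed as functions on $\mathcal F$.

**Theorem 3.7.** There is an absolute constant $C'$ such that, whenever $L\ge1$,
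$$\frac{\rho^2}{C'L}\le\operatorname{OPT}_{\rm post}(\mathcal P(\mathcal F,\rho))\le\operatorname{OPT}_{\rm ante}(\mathcal P(\mathcal F,\rho))\le\frac{4\rho^2}L.$$

These structures have mutual information $\Theta(\rho^2)$. So the log rule is within a constant factor of optimal exactly when $L=\Omega(\ln d)$. For fixed $\rho$, incentives stay bounded away from zero as $d$ grows exactly when $L$ stays bounded.

## 4 Conclusion

When the principal knows neither the agent's prior nor the subject of his signal, the max-min problem has one asymptotic solution, whatever she knows about signal quality. That solution is the log rule, and mutual information is the only property of the signal that affects the leading term. Two problems remain open here: finding the sharp constant for a general class $\mathcal F$, and determining when a rule with the guarantee of Theorem 3.7 can be computed efficiently.

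## A Additional Details for Section 2

*Proof of Lemma 2.4.* The claim for the log rule is (1).

The function $\psi(t)=\max\{t\ln t,\ t\ln\kappa\}$ is convex, with subgradient $\ln\max\{t,\kappa\}+\mathbf 1[t>\kappa]$. The numerator in $PS_\kappa$ is Savage's rule for $F(x)=\sum_\omega\psi(x_\omega)$, so $PS_\kappa$ is proper.

The numerator is at least $\ln\kappa-1$. It is at most $\ln x_\omega+1-x_\omega\le0$ when $x_\omega>\kappa$, and at most $\ln\kappa<0$ otherwise. Thus $0\le PS_\kappa\le1$.

Finally, $0\le\psi(t)-t\ln t\le\kappa/e$, so $-\operatorname{Ent}\le F\le-\operatorname{Ent}+d\kappa/e$ on $\Delta$. By (1), $\mathbb EF(X)-F(\pi)\ge I-d\kappa/e$. ∎

## B Proofs for Section 3.1

*Proof of Lemma 3.2.* Outcomes with $x_\omega=0$ get $y_\omega=0$ and are ignored for now. Partition the circle $[0,1)$ into consecutive half-open arcs $J_\omega$ of lengths $x_\omega$. Partition it also into consecutive half-open arcs $K_a$ of lengths $p_a$, rotated by an amount $\xi$. For fixed $\xi$, draw the answers independently with
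$$\Pr[f(\omega)=a]=\operatorname{length}(J_\omega\cap K_a)/x_\omega.$$

Call $\omega$ *cut* if $J_\omega$ is not contained in a single $K_a$. Each $K_a$ has two endpoints, so it meets at most two cut outcomes. Let $m_a$ be the $x$-mass of the uncut outcomes in $K_a$. Let $b_a$ be the random $x$-mass of the cut outcomes with answer $a$. Since $2\theta\le p_a/2$,
$$p_a/2\le m_a\le p_a,\qquad 0\le b_a\le p_a/2,\qquad \mathbb Eb_a=p_a-m_a.$$
Set $y_\omega=x_\omega$ if $\omega$ is cut, and $y_\omega=x_\omega(p_a-b_a)/m_a$ if $J_\omega\subseteq K_a$. Part (a) follows from the last display.

For (b), the identity $\mathbb Ey=x$ gives $\operatorname{Ent}(x)-\mathbb E\operatorname{Ent}(y)=\mathbb E\,\mathrm{KL}(y\|x)$. Relative entropy is at most $\chi^2$-divergence, so
$$\mathbb E\,\mathrm{KL}(y\|x)\le\mathbb E\sum_\omega\frac{(y_\omega-x_\omega)^2}{x_\omega}=\sum_a\frac{\operatorname{Var}b_a}{m_a}\le\frac2\delta\sum_a\sum_\omega x_\omega^2\Pr[f(\omega)=a]=\frac2\delta\|x\|_2^2.$$

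For (c), taking $\xi=0$ makes $f$ nondecreasing on the support of $x$, and it extends monotonically to $[d]$. Taking $\xi$ uniform gives $\Pr[f(\omega)=a]=p_a$ on the support, and we assign answer 1 elsewhere. Parts (a) and (b) survive averaging over $\xi$. In both cases $y$ is determined by $f$ and the set of cut outcomes, so $(y,f)$ takes finitely many values. ∎

*Proof of Lemma 3.3.* Since $G$ is concave on $\Delta$, its extension satisfies $G(x+z)\ge G(x)+G(z)$. Since $G\ge0$, deletions do not increase $G$.

Start from $x^0=\bar x$. If $x^t=0$, set $x^{t+1}=0$. Otherwise draw $Z$ for the light belief $x^t/|x^t|$, and obtain $x^{t+1}$ from $|x^t|Z$ by repeated deletions. By homogeneity,
$$\mathbb EG(x^{t+1})\le\mathbb EG(x^t)-\alpha\,\mathbb E|x^t|,\qquad \mathbb EU(x^{t+1})\ge\mathbb EU(x^t)-\beta\,\mathbb E|x^t|.$$
The first inequality gives $\sum_t\mathbb E|x^t|\le G(x)/\alpha$. Hence $\mathbb E|x^t|\to0$. As $U$ is bounded on $\Delta$, also $\mathbb EU(x^t)\to0$. The second inequality now gives
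$$U(x)\le U(x^0)\le\beta\sum_t\mathbb E|x^t|\le\beta G(x)/\alpha.\qquad∎$$

## C Proof of Theorem 3.4

All implied constants in this section are absolute, and we take $C\ge16$.

**Lower bounds.** The ex-ante bound is Lemma 2.4. For the ex-post bound, take $\kappa=I/(d\ln d)$. This is less than one because $I\le\ln(1/\delta)\le\ln d$. Put $M=\ln(e/\kappa)$, so that $M\le\ln d+\ln\ln d+\Lambda\le3\ln d$. By Lemma 2.4, the gain is at least
$$\frac IM\Bigl(1-\frac1{e\ln d}\Bigr)\ge\frac I{M+3}.$$

**Parameters.** With $S\sim q$ we have $\mathbb Er_a(S)=1$. Define
$$\eta_a=1-\mathbb E\sqrt{r_a(S)}=\tfrac12\mathbb E\bigl(\sqrt{r_a(S)}-1\bigr)^2,\qquad \eta=\sum_ap_a\eta_a\le1.$$
The function $g(s)=2s^2\ln s-s^2+1$ has $g(1)=g'(1)=0$ and $g''(s)=4+4\ln s$. Since $r_a\le1/\delta$, Taylor's theorem gives
$$I=\sum_ap_a\,\mathbb E\,g\bigl(\sqrt{r_a(S)}\bigr)\le2\eta\,\bigl(2+\ln(1/\delta)\bigr)\le4\Lambda\eta.\tag{4}$$
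Set
$$\theta=\delta\eta/4,\qquad C_0=\ln(e/\theta)+8,\qquad C_1=C_0+10+2\ln(4/\eta).$$
By (4), $C_0$ and $C_1$ are $O(\Lambda)$. Choose $C$ so large that $C\Lambda\ge C_1+2\Lambda$ for every profile.

**Two corrections to entropy.** Let $\phi(t)=t^2$ for $0\le t\le4\theta$, and $\phi(t)=8\theta t-16\theta^2$ for $t>4\theta$. This function is convex and increasing. It satisfies $\phi(t)\le8\theta t$, and $\phi(t)/t^2$ is nonincreasing. On $\Delta$, define
$$\Phi(x)=\frac1\theta\sum_\omega\phi(x_\omega)\in[0,8],\qquad R(x)=\sum_\omega\sqrt{x_\omega}.$$

**Lemma C.1.** Let $x\in\Delta$ be light, and construct $Y$ using the second choice in Lemma 3.2(c). Then
$$\mathbb E\Phi(Y)\ge\Phi(x)+\frac2\delta\|x\|_2^2,\qquad \mathbb ER(Y)\le(1-\eta/2)R(x).$$

*Proof.* We claim that for $0\le t\le2\theta$ and $r\ge0$,
$$\phi(tr)-\phi(t)-\phi'(t)\,t(r-1)\ge t^2(\sqrt r-1)^2.$$
If $tr\le4\theta$, the left side equals $t^2(r-1)^2$. Otherwise $r>1$, and it equals $(4\theta-t)(2tr-4\theta-t)\ge t^2(r-1)$. The claim follows in both cases.

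Apply it with $t=y_\omega\le2\theta$ and $r=r_{f(\omega)}(S)$. The linear term has mean zero. Jensen's inequality, $y\ge x/2$ and $\mathbb E\eta_{f(\omega)}=\eta$ then give
$$\mathbb E\phi(Y_\omega)\ge\mathbb E\phi(y_\omega)+2\,\mathbb E[y_\omega^2\eta_{f(\omega)}]\ge\phi(x_\omega)+\frac\eta2x_\omega^2.$$
The first assertion follows because $\eta/(2\theta)=2/\delta$. The same three facts give
$$\mathbb E\sqrt{Y_\omega}=\mathbb E\sqrt{y_\omega}-\mathbb E\bigl[\sqrt{y_\omega}\,\eta_{f(\omega)}\bigr]\le(1-\eta/2)\sqrt{x_\omega}.\qquad∎$$

**Ex-ante setting.** Let $H$ be ex-ante bounded, and let $0<c\le\operatorname{Obj}_{\mathcal P_d(Q)}(H)$. On $\Delta$, put $U_1=\operatorname{Ent}+\Phi-C_0$.

Consider deleting mass $t$ from $x\in\Delta$. The deleted coordinate contributed at most $8t$ to $\Phi$. If $t<1$, each other coordinate contributes at least as much as before, since $(1-t)\phi(s/(1-t))\ge\phi(s)$ by convexity. So $\Phi$ falls by at most $8t$. Together with (3), this shows that deletions do not decrease $U_1$.

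By (2) and Lemma C.1, every light $x\in\Delta$ satisfies
$$\mathbb EU_1(Y)\ge U_1(x)-I.\tag{5}$$
Lemma 3.3, with $\alpha=c$ and $\beta=I$, yields
$$c\,\bigl(\operatorname{Ent}(x)-C_0\bigr)\le I\,\bigl(1-H(x)\bigr)\qquad\text{for all }x\in\Delta.\tag{6}$$
Taking $x=u$ proves the ex-ante upper bound.

**Ex-post setting.** Let $T=\ln d+\ln\ln d-C\Lambda$, $\epsilon=I/T$ and $\gamma=\eta/4$. We have $T\ge\frac12\ln d\ge16\Lambda$, so (4) gives $\epsilon\le\gamma$. Also $\ln(d/\epsilon)\ge\ln d+\ln\ln d-2\Lambda$. By the choice of $C$,
$$\epsilon\,\bigl(\ln(d/\epsilon)-C_1\bigr)\ge\epsilon T=I.\tag{7}$$

Put $\lambda=\sqrt{\epsilon/d}$ and $U_2=U_1-\lambda R$. The extension $R(x)=\sqrt{|x|}\sum_\omega\sqrt{x_\omega}$ is increasing, so deletions do not decrease $U_2$.

For $z\in\Delta$, let $z'=z+\epsilon u$. We bound the three terms of $U_2(z')$.

*Entropy.* We have $\operatorname{Ent}(z')=\sum_\omega(z_\omega+\epsilon/d)\ln(|z'|/z'_\omega)$. Gibbs' inequality and $|z'|\ge1$ give
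$$\operatorname{Ent}(z')\ge\operatorname{Ent}(z)+\epsilon\ln\frac d\epsilon-\frac\epsilon d\sum_\omega\ln\Bigl(1+\frac{dz_\omega}\epsilon\Bigr).$$
For $t\ge0$, we have $\ln(1+t)\le2\ln(1/\gamma)+\ln(1+\gamma^2t)\le2\ln(1/\gamma)+\gamma\sqrt t$. Therefore
$$\operatorname{Ent}(z')\ge\operatorname{Ent}(z)+\epsilon\ln(d/\epsilon)-2\epsilon\ln(1/\gamma)-\gamma\lambda R(z).$$

*The term $\Phi$.* Since $\phi$ is increasing and $\phi(t)/t^2$ is nonincreasing,
$$\Phi(z')\ge\Phi(z)/(1+\epsilon)\ge\Phi(z)-8\epsilon.$$

*The term $R$.* Subadditivity of the square root gives
$$\lambda R(z')\le\lambda\sqrt{1+\epsilon}\,\bigl(R(z)+\sqrt{\epsilon d}\bigr)\le(1+\gamma)\lambda R(z)+2\epsilon.$$

The constant $-C_0$ extends to $-C_0|z'|=-C_0-\epsilon C_0$. Adding these bounds,
$$U_2(z+\epsilon u)\ge U_1(z)+\epsilon\bigl(\ln(d/\epsilon)-C_1\bigr)-(1+\eta/2)\lambda R(z).$$
Now let $x\in\Delta$ be light, substitute $z=Y$, and take expectations. By (5), (7) and Lemma C.1,
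$$\mathbb EU_2(Y+\epsilon u)\ge U_1(x)-(1-\eta^2/4)\lambda R(x)\ge U_2(x).$$

Suppose an ex-post bounded rule has objective $c>\epsilon$. Its extended function is $G(x)=\min_{x'}\sum_\omega x_\omega(1-PS(\omega,x'))$, with coefficients in $[0,1]$. Hence $G(z+\epsilon u)\le G(z)+\epsilon$, and (2) gives
$$\mathbb EG(Y+\epsilon u)\le G(x)-(c-\epsilon).$$
Apply Lemma 3.3 with $Z=Y+\epsilon u$, $\alpha=c-\epsilon$ and $\beta=0$. It gives $U_2\le0$ on $\Delta$. But $U_2(u)\ge\ln d-C_0-\sqrt\epsilon>0$. This contradiction proves $\operatorname{OPT}_{\rm post}(\mathcal P_d(Q))\le\epsilon=I/T$. ∎

## D Proof of Theorem 3.6

All $o(1)$ terms below are uniform in $x$.

**Upper bound and reduction.** Apply (6) to any fixed profile with $I>0$, taking $c=(1-o(1))I/\ln d$. This gives
$$H_d(x)\le H_{\log}(x)+o(1).\tag{8}$$
Let $H(x)=\mathbb EH_d(\Pi x)$. Each collection $\mathcal P_d(Q)$ is invariant under permutations, so $H$ also satisfies the hypothesis of the theorem and (8). For any bounded random variable $V$, we have $\mathbb E|V|=2\mathbb EV^+-\mathbb EV$. By (8), it therefore suffices to prove $H\ge H_{\log}-o(1)$.

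Write $M_N(x)$ for the sum of the $N$ largest entries of $x$. A belief $x$ *majorizes* a belief $z$ if $M_N(x)\ge M_N(z)$ for all $N$. In that case $z$ is a convex combination of permutations of $x$ [18]. Since $H$ is symmetric and convex, it follows that $H(z)\le H(x)$.

**Beliefs made of blocks.** Fix $m\ge3$. Let $Q_m$ have three answers $0,1,\bot$, with probabilities $\frac1{4m},\frac1{4m},1-\frac1{2m}$. On answer $\bot$, the signal is a fair bit. Otherwise it is the answer, flipped with probability $1/m$. Then
$$I(Q_m)=\frac{\ln2-h(1/m)}{2m},$$
and $H$ guarantees a gain $c=(1-o(1))I(Q_m)/\ln d$ on $\mathcal P_d(Q_m)$.

Let $n=\lfloor\log_2(d/m^2)\rfloor$. For $j\in\{0,\dots,n\}^m$, define a belief $z(j)$, up to permutation, as follows. Take $m$ disjoint blocks of sizes $2^{j_1},\dots,2^{j_m}$, and spread mass $1/(2m)$ uniformly on each. Spread the remaining mass $1/2$ uniformly on the other outcomes, called the *background*. The blocks occupy at most $d/m$ outcomes. So background entries lie in $[1/(2d),1/d]$, and block entries are at least $m/(2d)$.

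Suppose $j_i\ge1$, and let $j'$ be $j$ with $j_i$ lowered by one. Assign answers 0 and 1 to the two halves of block $i$, and $\bot$ to all other outcomes. With prior $z(j)$, this defines a structure in $\mathcal P_d(Q_m)$.

Let $\ell$ be the common entry of block $i$. Under either signal, the posterior has entries $2(1-1/m)\ell$ on one half of the block and $2\ell/m\ge1/d$ on the other. It is unchanged elsewhere. Realize $z(j')$ by keeping the favored half as block $i$ and moving the other half into the background.

On the union of the old block and the old background, $z(j')$ takes just two values: $2\ell$, and a value below the old background level. The posterior's entries on this set lie between those two values and have the same sum. Off this set the two beliefs agree. Hence $z(j')$ majorizes both posteriors, and $H(z(j'))\ge H(z(j))+c$. Iterating from $j=(n,\dots,n)$,
$$H(z(j))\ge c\sum_i(n-j_i).\tag{9}$$

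**Arbitrary beliefs.** Let $x\in\Delta$ be sorted in decreasing order. Cut its mass into $m$ consecutive equal pieces, splitting entries where necessary. This writes $x=\frac1m\sum_ix^{(i)}$ with each $x^{(i)}\in\Delta$.

Let $N_i$ be the largest index in the support of $x^{(i)}$, and set $j_i=\min\{n,\lceil\log_2N_i\rceil\}$. Every $\omega$ in the support of $x^{(i+1)}$ has $\omega\ge N_i$, so $x_\omega\le1/N_i$. Thus $\operatorname{Ent}(x)\ge\frac1m\sum_{i<m}\ln N_i$, and
$$\frac{\ln2}m\sum_ij_i\le\operatorname{Ent}(x)+\frac{\ln d}m+\ln2.\tag{10}$$

Let $v$ be uniform on the first $2^n$ outcomes. We claim that $(x+v)/2$ majorizes $z=z(j)$, that is,
$$M_N(z)\le\tfrac12M_N(x)+\tfrac12\min\{1,N/2^n\}\qquad\text{for all }N.$$
For $N\ge2^n$, this follows from $1-M_N(z)\ge(d-N)/(2d)\ge(1-M_N(x))/2$.

For $N<2^n$, take any $N$ outcomes, with $n_i$ of them in block $i$. Entries in the background, or in blocks with $j_i=n$, are at most $2^{-n-1}$. Together they contribute at most $N/2^{n+1}$.

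If $j_i<n$, then $x^{(i)}$ is supported on at most $2^{j_i}$ outcomes. So block $i$ contributes
$$\frac{n_i}{2m\,2^{j_i}}\le\frac{M_{n_i}(x^{(i)})}{2m}.$$
The sets attaining the values $M_{n_i}(x^{(i)})$ have a union of size at most $N$. These contributions therefore sum to at most $M_N(x)/2$, which proves the claim.

It follows that $H(z)\le\frac12H(x)+\frac12H(v)$. By (8), $H(v)=o(1)$. Combining this with (9),
$$H(x)\ge\Bigl(1-\frac{h(1/m)}{\ln2}\Bigr)\cdot\frac{\ln2}{m\ln d}\sum_i(n-j_i)-o(1).$$
The factor after the dot lies in $[0,1]$. By (10), it is at least $H_{\log}(x)-1/m-o(1)$. Hence
$$H(x)\ge H_{\log}(x)-\frac1m-\frac{h(1/m)}{\ln2}-o(1).$$
Let $d\to\infty$ and then $m\to\infty$. ∎

## E Proof of Theorem 3.7

**Upper bound.** Let $H$ be ex-ante bounded with objective $c>0$. Take a tree of depth $L$ as in the definition, and choose one outcome reaching each leaf. Associate with each node the uniform belief on the chosen outcomes below it.

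Fix an internal node whose children have beliefs $u_0$ and $u_1$, and put $g(p)=H(pu_1+(1-p)u_0)$. A $\rho$-correlated signal about this node's question keeps the belief on this segment. It moves $p$ to $p'=(1-\rho)p+\rho S$, where $S\sim\mathrm{Bernoulli}(p)$. For $p\in[1/4,3/4]$,
$$\mathbb Ep'=p,\qquad \operatorname{Var}p'\le\rho^2/4,\qquad \mathbb Eg(p')\ge g(p)+c.$$

Run this chain from $1/2$ until the first time $T$ at which it leaves $[1/4,3/4]$. Since $g$ is bounded and $c>0$, we have $\mathbb ET<\infty$. Optional stopping gives
$$1/16\le\mathbb E(p_T-1/2)^2\le\rho^2\,\mathbb ET/4.$$
By convexity of $g$ and optional stopping again,
$$\tfrac12\bigl(g(0)+g(1)\bigr)\ge\mathbb Eg(p_T)\ge g(1/2)+c/(4\rho^2).$$
So the average of $H$ over a level of the tree rises by at least $c/(4\rho^2)$ from each level to the next. Therefore $cL/(4\rho^2)\le1$.

**Lower bound.** We use the following bound of Alon et al. [1] on the sequential Rademacher complexity of a class of Littlestone dimension $L$. There is an absolute constant $C_*\ge1$ such that, if $\zeta_1,\zeta_2,\dots$ are independent fair signs and each $f_t\in\mathcal F$ is a function of $\zeta_1,\dots,\zeta_{t-1}$, then
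$$\mathbb E\Bigl\|\sum_{t\le n}\zeta_tf_t\Bigr\|_\infty\le C_*\sqrt{Ln}\qquad\text{for all }n.\tag{11}$$

Let $\gamma=\rho/8$. For $v\in\mathbb R^d$, define
$$\Psi(v)=\sup\ \mathbb E\Bigl[\,2\Bigl\|v+\sum_{t\le T}\zeta_tf_t\Bigr\|_\infty-\gamma T\Bigr],$$
where the supremum is over such sequences $(f_t)$ and bounded stopping times $T\ge0$. Put $D=\Psi(0)$. A single step with a nonconstant question shows that $D>0$.

To bound $D$, divide time into blocks of length $n=\lceil4C_*^2L/\gamma^2\rceil$. The norm of a martingale is a submartingale, so (11) also bounds the conditional expected norm of a block that is stopped early. Summing over the blocks that are started,
$$2\,\mathbb E\Bigl\|\sum_{t\le T}\zeta_tf_t\Bigr\|_\infty\le2C_*\sqrt{Ln}\,\Bigl(1+\frac{\mathbb ET}n\Bigr)\le2C_*\sqrt{Ln}+\gamma\,\mathbb ET.$$
Hence $D\le2C_*\sqrt{Ln}=O(L/\rho)$.

The function $\Psi$ is therefore finite and 2-Lipschitz. For every $f\in\mathcal F$, it satisfies
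$$2\|v\|_\infty\le\Psi(v)\le2\|v\|_\infty+D,\qquad \tfrac12\bigl(\Psi(v+f)+\Psi(v-f)\bigr)\le\Psi(v)+\gamma.\tag{12}$$
The last inequality follows by choosing $f_1=f$ and continuing almost optimally after each sign.

For $x\in\Delta$, let $F(x)=\max_v\{x\cdot v-\Psi(v)\}$. By (12) and continuity, a maximizer $v(x)$ exists. Comparison with $v=0$ gives $-D\le F(x)\le-\|v(x)\|_\infty$, so $\|v(x)\|_\infty\le D$. Define
$$PS(\omega,x)=1+\frac{v_\omega(x)-\Psi(v(x))}{4D}.$$
This rule is proper by the choice of $v(x)$, and it takes values in $[0,1]$ by (12). Its convex function is $1+F/(4D)$.

Finally, consider a structure in $\mathcal P(\mathcal F,\rho)$ with prior $\pi$, question $f$ and posterior $X$. After seeing $S$, draw a sign $\zeta$ with conditional mean $S-p$, using fresh randomness. This sign is fair, and
$$\mathbb E[\zeta f(W)]=\operatorname{Cov}(S,f(W))=\rho p(1-p)\ge3\rho/16.$$
Let $v=v(\pi)$. Using $v+\zeta f$ as a candidate in the definition of $F(X)$, and then (12),
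$$\mathbb EF(X)\ge\mathbb E\bigl[v_W+\zeta f(W)-\Psi(v+\zeta f)\bigr]\ge F(\pi)+\frac{3\rho}{16}-\gamma=F(\pi)+\frac\rho{16}.$$
The information gain is thus at least $\rho/(64D)=\Omega(\rho^2/L)$. ∎
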